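# On the Privacy of Output Allocation in Stable LTI Systems with I.I.D. Inputs: List Size, Capacity and Latency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Output allocation hides the input of a system with $m$ inputs and $p>m$ outputs by adding a disturbance confined to a secret $q$-dimensional output subspace. This paper determines how much privacy results when the eavesdropper knows the plant and the allocation strategy. The plant is stable, discrete-time and noise-free, its input is i.i.d., and the subspace must admit a stable inverse with finite delay. The disturbance has finite power and finite preview of the input, and may be nonlinear, time-varying and random.

For generic plants of order $n\ge mp(\ell+1)$, where $\ell$ is the end-to-end latency, we give an attack that reduces the input to $\lfloor p/(p-q)\rfloor$ candidates with vanishing error. This number is optimal whenever some subspace admits a delay-free inverse. For every stable plant with Gaussian input, we characterize the largest mean-square error that can be forced on the eavesdropper, through semidefinite programs indexed by tuples of subspaces. Linear Gaussian disturbances approach this error. For generic plants of order $n\ge m+p-1$ with Gaussian input, at zero latency, it is zero if $p<2m$ and equals the full input variance if $p\ge 2m+2$.

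**Index Terms.** Output Redundancy, Output Allocation, Privacy, System Invertibility, Geometric Approach.

## I. Introduction

This paper studies what an optimal eavesdropper can learn about the input of an output-redundant system whose measurements are masked along a secret subspace.

Transmitted measurements can expose the inputs that drive a plant, such as the loads of a microgrid. Yang, Gallo, Barboni, Ferrari, Serrani and Parisini [1] proposed to protect these inputs by *output allocation*. Consider the plant

$$x(t)=Ax(t-1)+Bu(t),\qquad y(t)=Cx(t),\tag{1}$$

with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $y\in\mathbb R^p$. The input is indexed so that $u(t)$ can affect $y(t)$. In place of $y$, the defender transmits

$$y_d(t)=y(t)+d(t),\qquad d(t)\in\mathscr D,\quad t\ge0,\tag{2}$$

where the *key* $\mathscr D$ is a subspace of dimension $q$. A legitimate user who knows the key recovers $u$ by left inversion. It is shown in [1] that this requires $q\le p-m$, and keys are constructed there by geometric methods.

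Privacy is examined in [1] against attackers who use a fixed projection or least squares. Three questions are left open: whether the attacker needs the key at all, how the disturbance should be designed, and what more capable attackers can achieve.

Algebraic consistency cannot settle these questions. When $q=p-m$, every key with a stable delay-free inverse explains every transmission, so a continuum of decodings remains. What the attacker can exploit is causality. The true input is unpredictable from earlier transmissions, and we show that on generic plants of sufficiently high order only a few decodings can share this property.

### A. Brief Literature Review

Secret linear transformations are used for privacy in [2], [3], and attacks on schemes of this type appear in [4], [5]. Limits of additive masking without a secret subspace are derived in [6], and input-independent low-rank masks for static data are analyzed in [7]. These works do not optimize the mechanism (2).

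Measuring secrecy by the eavesdropper's distortion goes back to Yamamoto [8]. Agarwal et al. [9] obtain maximal distortion for dynamical systems by mirroring trajectories with a one-bit key, and Lemma 4 adapts their idea to (2). Schieler and Cuff [10] point out that a large distortion can coexist with a very short list of candidates, which is why we study both quantities. The decoys in Theorem 1 are in the spirit of Rivest's chaffing [11].

With the roles of the parties exchanged, (2) is a sensor attack. Secure estimation [12], [13] considers finitely many coordinate subspaces and asks for a unique estimate. The closest precedent for our attack is the work of Mishra et al. [14], who exploit the causality of the corruption through residual tests on sensor subsets, under $2q$-sparse observability. Here the subspace ranges over a continuum and its dimension may exceed $p/2$. Our fitting criterion is a real version of the rank metric [15], and Lemma 1 uses the least-squares recursion of Lai and Wei [16].

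### B. Contributions and outline of the paper

Throughout, the plant is stable, the input is i.i.d., and the disturbance has finite power. The allocator sees the input $\tau$ steps ahead, and the user applies a stable inverse with delay $\delta$. The latency is $\ell=\tau+\delta$. The contributions are the following.

1. Under a rank condition that is generic for $n\ge mp(\ell+1)$, an attack reduces the input to $\lfloor p/(p-q)\rfloor\le p/m$ candidates, whatever the allocation strategy. If a delay-free key exists, no shorter list suffices (Theorem 1).
2. For every stable plant with Gaussian input, we characterize the *privacy capacity*, the largest mean-square error that can be forced on the eavesdropper. Linear Gaussian strategies with $N$ keys lose at most a fraction $1/N$ of it (Theorem 2).
3. For Gaussian input and delay-free keys, the capacity is positive exactly when some nonzero input lasting at most $\tau+1$ steps has its whole response in the sum of two keys (Theorem 3).
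4. For generic plants with $n\ge mp$, we obtain the three regimes of Table I (Theorem 4).

| Key dimension | Capacity at $\tau=0$ | Capacity as $\tau\to\infty$ |
|---|---|---|
| $2q\le p-m$ | $0$ | $0$ |
| $p-m<2q<p$ | $0$, and still $0$ for $\tau\le (n-mp)/\kappa$ | $\kappa=2q+m-p$ |
| $2q\ge p$ | $m$ | $m$ |

*Table I. Generic plants with $n\ge mp$, Gaussian input of total variance $m$, and delay-free keys. Such keys exist generically if $q<p-m$, and are assumed to exist if $q=p-m$.*

Sections II and III contain preliminaries and the problem statement. Section IV treats the list size, Section V the capacity, and Section VI generic plants. Section VII gives an example, and Section VIII concludes.

## II. Notation and Preliminaries

### A. Notation

The Euclidean and maximum norms are $|\cdot|$ and $|\cdot|_\infty$. For a matrix, $\|\cdot\|$ is the spectral norm, $\|\cdot\|_F$ the Frobenius norm, and $\sigma_j$ the $j$th largest singular value. We write $a_+=\max\{a,0\}$. The notation $X_T=O_P(a_T)$ means that $X_T/a_T$ is bounded in probability. Real subspaces are complexified when needed.

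With $\zeta$ the unit delay, the transfer matrix of (1) is

$$G(\zeta)=C(I-\zeta A)^{-1}B=\sum_{k\ge0}G_k\zeta^k .$$

A property is *generic* if it holds for all stable $(A,B,C)$ outside a proper algebraic set. A semialgebraic set of positive codimension is contained in such a set.

### B. Preliminaries

An *$\ell$-burst* is an input $v$ supported on $\{0,\dots,\ell\}$, identified with the polynomial $\sum_r v(r)\zeta^r$. Its *response* is the coefficient sequence of $Gv$. Let

$$\mathcal M(v)=\big[(Gv)_0\ \cdots\ (Gv)_{n+\ell-1}\big]\in\mathbb R^{p\times(n+\ell)} .$$

From time $\ell$ on, every such response obeys the recursion given by the characteristic polynomial of $A$. Hence the response is determined by $\mathcal M(v)$, and it spans $\operatorname{Im}\mathcal M(v)$.

We use three classical facts.

- A real rational matrix without poles in the closed unit disc has a left inverse of the same kind if and only if it has full column rank on that disc [17].
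- A matrix trigonometric polynomial of degree at most $\ell$ that is positive semidefinite on the unit circle equals $PP^*$ there, for some matrix polynomial $P$ of degree at most $\ell$ (Fejér–Riesz) [18].
- The averages of a martingale difference sequence with bounded second moments tend to zero almost surely [19].

## III. Problem Formalization

The following assumption holds throughout.

**Assumption 1.** The matrix $A$ is Schur stable and $1\le q\le p-m$. The inputs $u(t)$, $t\in\mathbb Z$, are i.i.d. with zero mean and identity covariance, and $y=Gu$ is the steady-state output.

An input colored by a known stable filter is covered by including the filter in the plant and taking $u$ to be its driving noise.

For a subspace $\mathscr D$, let $W$ be a matrix whose columns are an orthonormal basis of $\mathscr D^\perp$. Then $W^\top y_d=W^\top y$.

**Definition 1.** The class $\mathbb K_{q,\delta}$ consists of the $q$-dimensional subspaces $\mathscr D$ for which there is a real rational $K(\zeta)=\sum_kK_k\zeta^k$, without poles in the closed unit disc, such that

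$$KW^\top G=\zeta^\delta I .\tag{3}$$

For such a key,

$$u(t)=\sum_{k\ge0}K_kW^\top y(t+\delta-k).\tag{4}$$

The user thus recovers $u$ from $y_d$ with delay $\delta$, up to an exponentially decaying transient. The classes increase with $\delta$. The class $\mathbb K_{q,0}$ of *delay-free* keys is open, since it is defined by full column rank of $W^\top G$ on the closed disc.

**Definition 2.** Let $\mathbb K\subseteq\mathbb K_{q,\delta}$ be a nonempty Borel set. A *scheme* with keys in $\mathbb K$ and preview $\tau$ consists of:

1. a random key $\mathscr D\in\mathbb K$ and a private seed $\omega$, jointly independent of $u$;
2. disturbances $d(t)\in\mathscr D$, each a measurable function of $\mathscr D$, $\omega$ and $(u(s))_{s\le t+\tau}$, with $\sup_t\mathbb E|d(t)|^2<\infty$.

Preview is obtained by buffering $\tau$ samples before transmission, so the latency is $\ell=\tau+\delta$. The eavesdropper knows the plant and the scheme, but not the realizations of $\mathscr D$ and $\omega$.

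**Problem 1.** Find the least number of input sequences that an eavesdropper must list so that, for every scheme, one of them has vanishing average error.

Let $\mathcal Y_t$ be the $\sigma$-field generated by $y_d(0),\dots,y_d(t)$, and let $\mathcal Y_\infty$ be generated by the whole transmission. The *privacy* of a scheme is

$$J=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\big|u(t)-\mathbb E[u(t)\mid\mathcal Y_\infty]\big|^2\in[0,m].$$

**Problem 2.** Find the *privacy capacity* $J^*(\mathbb K,\tau)$, the supremum of $J$ over all schemes, together with schemes that approach it.

The value of $J$ is unchanged if the eavesdropper must work with the same delay as the user.

**Proposition 1.** *For every scheme, $\mathbb E[u(t)\mid\mathcal Y_\infty]-\mathbb E[u(t)\mid\mathcal Y_{t+\delta}]\to0$ in mean square.*

*Proof.* Let $\mathcal E_t$ be the difference of the two conditional expectation operators, and fix $\eta>0$. For each key, take the best linear estimate of $u(t)$ from $W^\top y(t+\delta-k)$, $0\le k\le h$, and replace it by zero if its coefficients exceed a fixed bound. By (4) and dominated convergence, we can choose $h$ and the bound so that the resulting estimate

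$$\tilde u(t)=\sum_{k=0}^hF_k(\mathscr D)\,y_d(t+\delta-k)$$

satisfies $\mathbb E|u(t)-\tilde u(t)|^2\le\eta$ for all $t\ge h$.

The $F_k$ are bounded, so $\mathcal E_tF_k\to0$ in $L^2$ by martingale convergence. Cauchy–Schwarz gives $\mathcal E_t\tilde u(t)\to0$ in $L^1$. As $\eta$ is arbitrary, $\mathcal E_tu(t)\to0$ in $L^1$. The variables $|\mathcal E_tu(t)|^2$ are uniformly integrable because the $u(t)$ are identically distributed, so the convergence also holds in $L^2$. ∎

## IV. The List Size of Output Allocation

We first show that the response of the transmission to its own innovations is, up to a small error, a burst response plus a matrix of rank at most $q$. We then count the decompositions of this form.

### A. Properties of the empirical innovations

For large $T$, set

$$h=\lceil\log^2T\rceil,\qquad I_T=\{h,\dots,h+T-1\},\qquad \varepsilon_T=\sqrt{\log^3T/T},$$

and write $\|w\|_T^2=T^{-1}\sum_{t\in I_T}|w(t)|^2$.

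Equip $\mathscr H=\mathbb R^{I_T}\oplus\mathbb R^{p(h+\delta+1)}$ with $1/T$ times the Euclidean inner product. The shifted signals $Y_j=y_d(\cdot+j)$ and $U_j=u(\cdot+j)$ are columns of $p$ and $m$ elements of the first summand. Inner products and projections act on them entrywise.

Let $e_{j,a}$, for $-h\le j\le\delta$ and $1\le a\le p$, be the standard basis of the second summand. Apply Gram–Schmidt, in order of increasing $j$, to the independent vectors

$$\tilde Y_{j,a}=Y_{j,a}\oplus e_{j,a}.$$

The resulting orthonormal vectors $f_{j,a}$ are the normalized residuals of a ridge autoregression of $y_d$. Let $P_j$ be the orthogonal projection onto the span of the $f_{i,a}$ with $i\le j$.

**Lemma 1.** *Consider any scheme, and fix $j\le\delta$.*

*(i) For $-h/2\le i\le j-\delta$, one has $\mathbb E[\|U_i-P_jU_i\|^2\mid\mathscr D]\le c(\mathscr D)/T$, with $c(\mathscr D)$ finite and independent of $i$ and $T$.*

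*(ii) For $i>j+\tau$, one has $\mathbb E\|P_jU_i\|^2=O(\varepsilon_T^2)$.*

*Proof.* (i) The entries of $\sum_{k=0}^{i+\delta+h}K_kW^\top\tilde Y_{i+\delta-k}$ lie in the range of $P_j$. By (4), this column differs from $U_i$ by two terms. The first comes from the $e_{j,a}$ and has norm $O(T^{-1/2}\sum_k\|K_k\|)$. The second is a tail of (4), which involves only the unperturbed output and indices $k>h/2$. Since $K_k$ decays exponentially, its mean square given the key is $O(1/T)$.

(ii) Let $\xi(t)$ be one entry of $u(t+i)$, and let $\phi(t)=\operatorname{col}(y_d(t-h),\dots,y_d(t+j))$. Define

$$b_t=\sum_{s=h}^t\xi(s)\phi(s),\qquad \Sigma_t=I+\sum_{s=h}^t\phi(s)\phi(s)^\top,\qquad a_t=b_t^\top\Sigma_t^{-1}b_t .$$

Then $\|P_j\xi\|^2=a_{t_1}/T$, where $t_1=h+T-1$.

Since $i>j+\tau$, the variable $\xi(t)$ is independent of $(b_{t-1},\phi(t),\Sigma_t)$. Expanding $a_t$ and using $\Sigma_t\succeq\Sigma_{t-1}$ gives

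$$\mathbb Ea_t\le\mathbb Ea_{t-1}+\mathbb E\,\phi(t)^\top\Sigma_t^{-1}\phi(t).$$

Moreover,

$$\phi(t)^\top\Sigma_t^{-1}\phi(t)=1-\frac{\det\Sigma_{t-1}}{\det\Sigma_t}\le\log\frac{\det\Sigma_t}{\det\Sigma_{t-1}}.$$

Thus $\mathbb Ea_{t_1}\le\mathbb E\log\det\Sigma_{t_1}$. By Jensen's inequality and the power bound, this is $O(h\log T)$. ∎

Let $\mathcal F$ be the set of the $p(\ell+1)$ vectors $f=f_{j,a}$ with $-\tau\le j\le\delta$, and write $j(f)=j$. For each of them, the eavesdropper can compute

$$R_f=\big[\langle Y_{j(f)-\delta+k},f\rangle\big]_{k=0}^{n+\ell-1}\in\mathbb R^{p\times(n+\ell)} .$$

Let $R=[R_f]_{f\in\mathcal F}$, with the blocks placed side by side. For a family $\vartheta=(\vartheta_f)_{f\in\mathcal F}$ of $\ell$-bursts, define a misfit and a candidate input by

$$\psi(\vartheta)=\sigma_{q+1}\Big(\big[R_f-\mathcal M(\vartheta_f)\big]_{f\in\mathcal F}\Big),\qquad 
\hat u[\vartheta](t)=\sum_{f\in\mathcal F}\vartheta_f\big(\delta-j(f)\big)\,f(t).\tag{5}$$

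The family that the eavesdropper seeks is

$$\theta_f(r)=\langle U_{j(f)-\delta+r},f\rangle,\qquad 0\le r\le\ell .$$

**Lemma 2.** *For every scheme, $\|R\|=O_P(1)$ and $\psi(\theta)=O_P(\varepsilon_T)$. Moreover, uniformly in $\vartheta$,*

$$\|u-\hat u[\vartheta]\|_T\le|\vartheta-\theta|+O_P(\varepsilon_T).\tag{6}$$

*Proof.* The bound on $R$ follows from Cauchy–Schwarz and the power bound.

Fix $f\in\mathcal F$ and put $j=j(f)$. Since $W^\top y_d=W^\top Gu$, column $k$ of $W^\top R_f$ is

$$\sum_{r\le k}W^\top G_{k-r}\,\langle U_{j-\delta+r},f\rangle .$$

The terms with $0\le r\le\ell$ give column $k$ of $W^\top\mathcal M(\theta_f)$. The others fall into three groups.

- There are boundedly many terms with $r>\ell$. Each is $O_P(\varepsilon_T)$ by Lemma 1(ii), because $P_jf=f$.
- The terms with $r<0$ and $j-\delta+r\ge-h/2$ sum to $O_P(T^{-1/2})$. This follows from Lemma 1(i), because $P_{j-1}f=0$ and $\sum_k\|G_k\|<\infty$.
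- The remaining terms have $k-r>h/2-\ell$. They sum to $O_P(T^{-1/2})$, because $G_k$ decays exponentially.

Hence $\|W^\top[R_f-\mathcal M(\theta_f)]_f\|=O_P(\varepsilon_T)$. As $W$ has $p-q$ orthonormal columns, this norm bounds $\psi(\theta)$.

Finally, Lemma 1 shows that $U_0-P_\delta U_0$ and $P_{-\tau-1}U_0$ are $O_P(\varepsilon_T)$. The rest of $U_0$ is

$$\sum_{f\in\mathcal F}\langle U_0,f\rangle f=\sum_{f\in\mathcal F}\theta_f\big(\delta-j(f)\big)f .$$

Orthonormality of $\mathcal F$ now gives (6). ∎

### B. Design of the attack

**Definition 3.** The plant is *$\ell$-rich* if the $pm(\ell+1)$ scalar functions $\zeta^r[G(\zeta)]_{ab}$, $0\le r\le\ell$, are linearly independent over $\mathbb R$.

For $\ell=0$, this says that the Markov parameters span $\mathbb R^{p\times m}$. Richness implies that $C$ is onto, so a rich plant is weakly output-redundant in the sense of [1]. It is generic when $n\ge mp(\ell+1)$, by Lemma 6 below. Set

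$$L=\Big\lfloor\frac p{p-q}\Big\rfloor .$$

**Lemma 3.** *Let the plant be $\ell$-rich. There is a constant $c$, independent of the data, such that $\psi(\vartheta^i)\le\epsilon\le1$ for $i=0,\dots,L$ implies*

$$\min_{i\ne i'}|\vartheta^i-\vartheta^{i'}|_\infty^L\le c\,\epsilon\,(1+\|R\|)^{L-1}.$$

*Proof.* Index the coordinates of a burst by $\beta=(b,r)$. Row $a$ of $\mathcal M(v)$ is $\sum_\beta v_\beta g_{a\beta}$, where $g_{a\beta}$ lists the first $n+\ell$ coefficients of $\zeta^r[G]_{ab}$. By richness and Section II-B, these rows are independent. Therefore there are matrices $Z_\beta$ with

$$\mathcal M(v)Z_\beta=v_\beta I_p\quad\text{for all }v.\tag{7}$$

For $\alpha=(f,\beta)$, define the $p\times p$ matrix $X_\alpha=R_fZ_\beta$. Since $\psi(\vartheta^i)\le\epsilon$, there is a subspace $\mathscr W_i$ of dimension $p-q$ such that

$$|w^\top X_\alpha-\vartheta^i_\alpha w^\top|\le c_1\epsilon|w|\qquad\text{for all }w\in\mathscr W_i\text{ and all }\alpha.\tag{8}$$

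Thus $\mathscr W_i$ is an approximate common eigenspace of the $X_\alpha$. In particular, all $\|X_\alpha\|$ and $|\vartheta^i_\alpha|$ are at most $\mu=c_1(1+\|R\|)$, where $c_1=\max_\beta\|Z_\beta\|$.

Because $(L+1)(p-q)>p$, there are $w_i\in\mathscr W_i$, not all zero, with $\sum_iw_i=0$. Renumber and rescale so that $|w_0|=1\ge|w_i|$. For $k=1,\dots,L$, choose a coordinate $\alpha_k$ at which $|\vartheta^0-\vartheta^k|_\infty$ is attained. Form the ordered product

$$\Xi=\prod_{k=1}^L\big(X_{\alpha_k}-\vartheta^k_{\alpha_k}I\big).$$

Applying (8) to one factor at a time, from left to right, yields

$$\Big|w_i^\top\Xi-\prod_{k=1}^L\big(\vartheta^i_{\alpha_k}-\vartheta^k_{\alpha_k}\big)\,w_i^\top\Big|\le Lc_1\epsilon(2\mu)^{L-1}.$$

This step does not require the factors to commute. The scalar product vanishes for $i\ge1$. Summing over $i$ and using $\sum_iw_i^\top\Xi=0$, we obtain

$$\prod_{k=1}^L|\vartheta^0-\vartheta^k|_\infty\le L(L+1)c_1\epsilon(2\mu)^{L-1}.\qquad∎$$

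*Strategy for reconstructing the input.* Set $\Delta=T^{-1/(2L)}\log^2T$.

1. Compute $\mathcal F$ and $R$ from the first $T+h+n+\ell$ transmissions.
2. For $i=1,\dots,L$, let $\vartheta^i$ minimize $\psi$ among the points at $|\cdot|_\infty$-distance at least $\Delta$ from $\vartheta^1,\dots,\vartheta^{i-1}$.
3. Return $\hat u^i=\hat u[\vartheta^i]$ for $i=1,\dots,L$.

The minimizers exist if $\operatorname{rank}\mathcal M(v)>q$ for all $v\neq0$, since $\psi$ is then coercive. By (7), this holds for rich plants. The attack uses only the plant and the integers $q,\tau,\delta$. It needs neither the distribution of the key nor the rule that generates $d$.

**Theorem 1.** *Let the plant be $\ell$-rich, and let $L=\lfloor p/(p-q)\rfloor$.*

*(a) For every scheme with keys in $\mathbb K_{q,\delta}$ and preview $\tau$, where $\tau+\delta=\ell$,*

$$\min_{1\le i\le L}\|u-\hat u^i\|_T^2=O_P\big(T^{-1/L}\log^4T\big).$$

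*(b) If $\mathbb K_{q,0}\ne\emptyset$, there is a scheme with $\tau=\delta=0$ against which $L-1$ guesses do not suffice. For any attack returning $L-1$ sequences, with probability at least $1/L-o(1)$, all of them have squared error at least $m/3$.*

*Proof.* (a) Suppose that $\theta$ is at distance at least $\Delta$ from every $\vartheta^i$. Then $\theta$ was feasible at each step, so $\psi(\vartheta^i)\le\psi(\theta)$ for all $i$. Unless $\psi(\theta)>1$, Lemma 3 gives

$$\Delta^L\le c\,\psi(\theta)(1+\|R\|)^{L-1}.$$

The right side is $O_P(\varepsilon_T)$ by Lemma 2, whereas $\Delta^L/\varepsilon_T\to\infty$. Hence, with probability tending to one, some $\vartheta^i$ is within $\Delta$ of $\theta$. Now apply (6).

(b) The class $\mathbb K_{q,0}$ is open and $L(p-q)\le p$. We can therefore choose keys $\mathscr D_1,\dots,\mathscr D_L$ in it such that $[W_1\ \cdots\ W_L]$ has full column rank.

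Draw $j$ uniformly and use the key $\mathscr D_j$. Put $u^j=u$, and generate independent copies $u^i$ of the input for $i\ne j$. Transmit the minimum-norm solution of

$$W_i^\top y_d(t)=W_i^\top(Gu^i)(t),\qquad i=1,\dots,L .$$

Then $y_d-y\in\mathscr D_j$, so this is a scheme without preview.

The transmission is a function of $(u^1,\dots,u^L)$, which is independent of $j$. For $i\ne i'$, $\|u^i-u^{i'}\|_T^2\to2m$ in probability. With probability tending to one, each guess is therefore within $\sqrt{m/3}$ of at most one $u^i$. Some index is then missed by all guesses, and $j$ is a missed index with conditional probability at least $1/L$. ∎

A weaker hypothesis suffices for a single candidate.

**Corollary 1.** *Suppose that $\operatorname{rank}\mathcal M(v)>2q$ for every nonzero $\ell$-burst $v$. Then, for every scheme of latency $\ell$, $\|u-\hat u^1\|_T^2=O_P(\log^3T/T)$.*

*Proof.* Let $\gamma=\min_{|v|=1}\sigma_{2q+1}(\mathcal M(v))>0$. Weyl's inequality gives $\gamma|\vartheta^1_f-\theta_f|\le\psi(\vartheta^1)+\psi(\theta)\le2\psi(\theta)$ for each $f$. Apply Lemma 2. ∎

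**Remark 1.** Some condition on the plant is needed in Theorem 1(a). Take $G=(1,0,0)^\top$, Gaussian input, and the key $(1,\cos\varphi,\sin\varphi)^\perp$ with $\varphi$ uniform. Transmit

$$y_d=u\,(0,\cos\varphi,\sin\varphi)^\top+\eta\,(0,-\sin\varphi,\cos\varphi)^\top,$$

where $\eta$ is an independent copy of $u$. The transmission is independent of $\varphi$, and a full circle of candidates remains.

## V. The Privacy Capacity

This section makes no richness or genericity assumption. Fix $\mathbb K\subseteq\mathbb K_{q,\delta}$ and $\tau$, and let $\ell=\tau+\delta$.

### A. Properties of simultaneous decodings

For keys $\mathscr D_1,\dots,\mathscr D_N\in\mathbb K$, with repetitions allowed, let

$$\mathscr Q=\{\operatorname{col}(z+d_1,\dots,z+d_N):\ z\in\mathbb R^p,\ d_i\in\mathscr D_i\}.$$

This is the space of output tuples that can explain a common transmission. Consider $S(\zeta)=\sum_{|k|\le\ell}S_k\zeta^k$, with real $Nm\times Nm$ coefficients and $m\times m$ blocks $S^{ij}$, subject to the following conditions.

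- **(S1)** $S$ is Hermitian positive semidefinite on the unit circle, and $S^{ii}=I$ for all $i$.
- **(S2)** The columns of every coefficient of $(I_N\otimes G)S$ lie in $\mathscr Q$.
- **(S3)** For all $i,j$, the series $W_i^\top GS^{ij}$ contains no power of $\zeta$ below $-\tau$.

Define

$$\operatorname{val}(S)=m-\frac1{N^2}\sum_{i,j}\operatorname{tr}S^{ij}_0,\qquad 
V_N=\sup_{\mathscr D_1,\dots,\mathscr D_N\in\mathbb K}\ \max_S\ \operatorname{val}(S).\tag{9}$$

The inner problem is a finite semidefinite program. Indeed, (S1) has a Gram-matrix form by the Fejér–Riesz theorem, and (S2) reduces to finitely many linear equations by the Cayley–Hamilton theorem. The choice $S^{ij}=I$ is always feasible and has value zero.

**Proposition 2.** *For every scheme and every $N\ge2$, one has $J\le\frac N{N-1}V_N$.*

*Proof.* Given $\mathcal Y_\infty$, draw $N$ independent samples $(\mathscr D_i,u^i)$ from the conditional law of $(\mathscr D,u)$. Each triple $(\mathscr D_i,u^i,y_d)$ has the law of $(\mathscr D,u,y_d)$. Put $\mathbf u=\operatorname{col}(u^1,\dots,u^N)$ and

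$$F_T=\frac1{2N^2T}\sum_{t=1}^T\sum_{i,j}|u^i(t)-u^j(t)|^2 .$$

The mean squared distance between two independent posterior samples is twice the minimum mean-square error. Hence

$$\limsup_T\mathbb EF_T=\frac{N-1}N\,J.\tag{10}$$

For $k<-\tau$, the products $y_d(t+k)u(t)^\top$ are martingale differences with bounded second moments. By equality of laws, almost surely,

$$\frac1T\sum_{t=-k}^Ty_d(t+k)\,u^j(t)^\top\to0\qquad\text{for all }j\text{ and all }k<-\tau.\tag{11}$$

By the ergodic theorem, the following also hold almost surely:

- the empirical autocovariances of each $u^i$ converge to those of unit white noise;
- $|\mathbf u(t)|^2/t\to0$;
- for every $b$, the empirical power of $\sum_{a>b}G_au^i(t-a)$ converges to $\sum_{a>b}\|G_a\|_F^2$.

Fix an outcome with all these properties. Choose a subsequence along which $F_T$ tends to its upper limit and all the limits

$$S_k=\lim\frac1T\sum_{t=1}^T\mathbf u(t+k)\mathbf u(t)^\top,\qquad k\in\mathbb Z,$$

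exist. These limits are unchanged by finite shifts of the summation range. So $(S_k)$ is a positive semidefinite sequence, $S_{-k}=S_k^\top$, and $S^{ii}=I$.

By the tail estimate, the empirical covariance of $(Gu^i)(t+k)$ and $u^j(t)$ converges along the subsequence to $\sum_aG_aS^{ij}_{k-a}$. For $t\ge0$ we have $(Gu^i)(t)-y_d(t)\in\mathscr D_i$, which gives (S2). The identity $W_i^\top Gu^i=W_i^\top y_d$ and (11) give (S3).

Now convolve (S3) with the stable inverse (3) of the key $\mathscr D_i$. This is legitimate because $(S_k)$ is bounded, and it yields $S^{ij}_k=0$ for $k<-\ell$. By symmetry, $S_k=0$ for $|k|>\ell$.

Thus $S$ is feasible for the sampled keys, and $\limsup_TF_T=\operatorname{val}(S)\le V_N$ almost surely. The variables $F_T$ are uniformly integrable, since they are bounded by $(NT)^{-1}\sum_{t=1}^T|\mathbf u(t)|^2$. Therefore $\limsup_T\mathbb EF_T\le V_N$, and (10) completes the proof. ∎

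### B. Design of the disturbance

**Proposition 3.** *Let the input be Gaussian, and let $S$ be feasible for $\mathscr D_1,\dots,\mathscr D_N$. There is a scheme with these keys and preview $\tau$ such that $J\ge\operatorname{val}(S)$ and the transmission is independent of the key. Under each key, its disturbance is a stable LTI function of $u$ plus independent stationary Gaussian noise.*

*Proof.* Let $\mathbf u=\operatorname{col}(u^1,\dots,u^N)$ be a centered stationary Gaussian process with $\mathbb E\,\mathbf u(t+k)\mathbf u(t)^\top=S_k$. Put $y^i=Gu^i$.

By (S2), the component of $\operatorname{col}(y^1(t),\dots,y^N(t))$ orthogonal to $\mathscr Q$ is uncorrelated with $\mathbf u$. It is also a linear function of $\mathbf u$, so it vanishes. Hence the equations

$$W_i^\top z(t)=W_i^\top y^i(t),\qquad i=1,\dots,N,$$

are solvable. Let $z(t)$ be their minimum-norm solution, which is a fixed linear function of the right-hand sides.

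Put $H^j_k=\mathbb E\,z(t+k)u^j(t)^\top$. These matrices decay exponentially, and by (S3) they vanish for $k<-\tau$. Since $u^j$ is white, Gaussian regression gives

$$z(t)=\sum_{k\ge-\tau}H^j_ku^j(t-k)+\eta^j(t),$$

with $\eta^j$ stationary, Gaussian and independent of $u^j$.

The scheme draws $j$ uniformly and uses the key $\mathscr D_j$. It generates private noise $\eta$ with the law of $\eta^j$ and transmits

$$y_d(t)=\sum_{k\ge-\tau}H^j_ku(t-k)+\eta(t).\tag{12}$$

Given $j$, the pair $(u,y_d)$ has the law of $(u^j,z)$. So $y_d-y\in\mathscr D_j$ almost surely, and $y_d$ is independent of $j$. (If keys repeat, the LTI description refers to each index $j$.)

The eavesdropper's estimate is therefore distributed as $\mathbb E[\bar u(t)\mid z(s),s\ge0]$, where $\bar u=N^{-1}\sum_ju^j$. Its mean-square error is at least $m-\mathbb E|\bar u(t)|^2=\operatorname{val}(S)$. ∎

The two propositions give the solution of Problem 2.

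**Theorem 2.** *Let the input be Gaussian. For every stable plant, every nonempty Borel class $\mathbb K\subseteq\mathbb K_{q,\delta}$, every $\tau$ and every $N\ge2$,*

$$V_N\le J^*(\mathbb K,\tau)\le\frac N{N-1}V_N .$$

*In particular, $J^*(\mathbb K,\tau)=\lim_NV_N$, and the schemes (12) approach the capacity. The upper bound holds for every input law allowed by Assumption 1.*

Thus a key of $b$ bits loses at most a fraction $2^{-b}$ of the capacity, even against continuously distributed keys with nonlinear, time-varying disturbances.

### C. A geometric condition for privacy

For two keys, let $\mathscr V_\tau(\mathscr D_1,\mathscr D_2)$ be the space of $\tau$-bursts whose response stays in $\mathscr D_1+\mathscr D_2$.

**Lemma 4.** *For Gaussian input and $\mathscr D_1,\mathscr D_2\in\mathbb K$,*

$$J^*(\mathbb K,\tau)\ge\frac{\dim\mathscr V_\tau(\mathscr D_1,\mathscr D_2)}{\tau+1}.$$

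*Proof.* Split time into blocks of length $\tau+1$. Let $v$ be obtained by projecting each block of $u$ orthogonally onto $\mathscr V_\tau$. This needs preview $\tau$, and $Gv$ takes values in $\mathscr D_1+\mathscr D_2$.

Choose linear maps $\Pi_j:\mathscr D_1+\mathscr D_2\to\mathscr D_j$ with $\Pi_1+\Pi_2=I$. Draw $j\in\{1,2\}$ uniformly and set $d=-2\Pi_jGv$. Then

$$y_d=G(u-v)+(-1)^j(\Pi_1-\Pi_2)Gv .$$

The map $(j,u)\mapsto(3-j,u-2v)$ preserves the joint law, leaves $y_d$ unchanged, and reverses the sign of $v$. So $\mathbb E[v\mid\mathcal Y_\infty]=0$, and the error on each block is at least $\dim\mathscr V_\tau$. ∎

**Theorem 3.** *If $J^*(\mathbb K,\tau)>0$, then $\mathscr V_{\tau+\delta}(\mathscr D_1,\mathscr D_2)\ne0$ for some $\mathscr D_1,\mathscr D_2\in\mathbb K$. For Gaussian input and $\delta=0$, this condition is also sufficient.*

*Proof.* Sufficiency is Lemma 4. For necessity, Proposition 2 gives $V_2>0$, so some pair of keys has a feasible $S$ of positive value. Put

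$$\Phi=S^{11}-S^{12}-S^{21}+S^{22}.$$

Then $\Phi\succeq0$ on the unit circle, and $\operatorname{tr}\Phi_0=4\operatorname{val}(S)>0$. Factor $\Phi=PP^*$, with $P\neq0$ a polynomial of degree at most $\ell$.

For $w\perp\mathscr D_1+\mathscr D_2$, condition (S2) gives $w^\top G\Phi=0$, and hence $w^\top GP=0$. Taking real or imaginary parts of the coefficients of a nonzero column of $P$ yields the required burst. ∎

The next bound holds at every latency. Write $\mathscr G(\zeta)=\operatorname{Im}G(\zeta)$. Note that $\operatorname{val}(S)$ is the mean over the unit circle of

$$g(\zeta)=m-N^{-2}\sum_{i,j}\operatorname{tr}S^{ij}(\zeta).$$

**Lemma 5.** *Let $S$ be feasible and $|\zeta|=1$. Then*

$$g(\zeta)\le\dim\bigcap_i\big(\mathscr G(\zeta)+\mathscr D_i\big)-m .\tag{13}$$

*Moreover, $g(\zeta)=0$ unless $\mathscr G(\zeta)\cap(\mathscr D_i+\mathscr D_j)\ne0$ for some $i,j$. In particular, $J^*(\mathbb K,\tau)\le q$.*

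*Proof.* We omit $\zeta$. By (3), $G$ is injective and $\mathscr G\cap\mathscr D_i=0$. Write $S^{1/2}=\operatorname{col}(\Theta_1,\dots,\Theta_N)$, and let $\bar\Theta$ be the average of the blocks. Then

$$\Theta_i\Theta_i^*=I,\qquad g=\frac1N\sum_i\|\Theta_i-\bar\Theta\|_F^2 .$$

By (S2), there is a matrix $\Gamma$ such that the columns of $\Gamma-G\Theta_i$ lie in $\mathscr D_i$ for every $i$. The columns of $G(\Theta_i-\Theta_j)$ then lie in $\mathscr D_i+\mathscr D_j$, which proves the second claim.

Let $\mathscr Z=\Gamma^{-1}\mathscr G$. Since $\operatorname{Im}\Gamma\subseteq\bigcap_i(\mathscr G+\mathscr D_i)$, the codimension of $\mathscr Z$ is at most the right side of (13). For $a\in\mathscr Z$, the vector $\Gamma a-G\Theta_ia$ lies in $\mathscr G\cap\mathscr D_i=0$. So all the $\Theta_i$ agree on $\mathscr Z$. With $\Pi$ the orthogonal projection onto $\mathscr Z^\perp$,

$$g=\frac1N\sum_i\|(\Theta_i-\bar\Theta)\Pi\|_F^2\le\frac1N\sum_i\|\Theta_i\Pi\|_F^2\le\operatorname{rank}\Pi .$$

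This proves (13). It follows that $V_N\le q$ for all $N$, and Proposition 2 gives $J^*\le q$. ∎

## VI. Generic Output-Redundant Systems

### A. Properties of generic systems

**Lemma 6.** *(i) If $n\ge mp(\ell+1)$, a generic plant is $\ell$-rich. (ii) If $q<p-m$, a generic plant has $\mathbb K_{q,0}\ne\emptyset$.*

*Proof.* (i) Richness is a full-rank condition on a matrix that is polynomial in $(A,B,C)$, so one example suffices. Take $A=\operatorname{diag}(\lambda_i)$ with distinct $\lambda_i\in(0,1)$, so that $G=\sum_ic_ib_i^\top/(1-\lambda_i\zeta)$. Let $(c_i,b_i)$ run through every pair of standard basis vectors at least $\ell+1$ times.

A linear relation has the form $\operatorname{tr}(F^\top G)=0$, with $F$ a polynomial matrix of degree at most $\ell$. Taking residues gives $c_i^\top F(1/\lambda_i)b_i=0$. Each entry of $F$ then has $\ell+1$ roots, so $F=0$.

(ii) Fix $W$, a stable $A$ and an injective $B$. For each $\zeta$ with $I-\zeta A$ invertible, the complex matrices $C$ for which $W^\top G(\zeta)$ loses column rank have codimension $p-q-m+1\ge2$. Their union over $\zeta$ lies in a proper algebraic set. The exceptional real triples therefore form a semialgebraic set of measure zero. ∎

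**Lemma 7.** *A generic plant has the following property. If $1\le e<p$ and*

$$n\ge m(e+1)+(e+m-p)_+\,\ell,\tag{14}$$

*then the response of every nonzero $\ell$-burst spans more than $e$ dimensions. For $\ell=0$, condition (14) can be replaced by $n\ge m+e$.*

*Proof.* Generically, $B$ is injective, $A$ has distinct eigenvalues, and $C$ is injective on the span of any $\min\{n,p\}$ eigenvectors. An $A$-invariant subspace whose image under $C$ has dimension at most $e$ then has dimension at most $e$ itself.

Suppose that a nonzero $\ell$-burst has a response spanning at most $e$ dimensions. Let $\mathscr R$ be the span of its state trajectory, and put $j=\dim\mathscr R$. The states from time $\ell$ on span an $A$-invariant subspace, so $j\le\ell+e$. Furthermore,

$$\mathscr R\cap\operatorname{Im}B\ne0,\qquad A\mathscr R\subseteq\mathscr R+\operatorname{Im}B,\qquad\dim C\mathscr R\le e.\tag{15}$$

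Fix $B$. The $j$-dimensional subspaces that meet $\operatorname{Im}B$ form a family of dimension at most $(m-1)+(j-1)(n-j)$. For each of them, the second condition in (15) imposes at least $j(n-j-m+1)$ independent equations on $A$. The third has codimension $(p-e)(j-e)_+$ in the space of matrices $C$.

The pairs $(A,C)$ that admit such a subspace thus have codimension at least

$$n+1-m(j+1)+(p-e)(j-e)_+ .$$

For $j\le e$, this is at least $n+1-m(e+1)$. For $e<j\le e+\ell$, it equals $n+1-m(e+1)-(e+m-p)(j-e)$. Both are positive under (14). Only finitely many pairs $(e,j)$ occur, so the first claim follows.

If $\ell=0$, then $\mathscr R$ is $A$-invariant and has dimension at most $e$. There are finitely many such subspaces, and when $n\ge m+e$ a generic $\operatorname{Im}B$ meets each of them trivially. ∎

### B. Capacity and latency

**Theorem 4.** *Consider a generic plant with $n\ge mp$ and Gaussian input. Assume $\mathbb K_{q,0}\neq\emptyset$, which is automatic if $q<p-m$. Put $\kappa=2q+m-p$ and $J^*=J^*(\mathbb K_{q,\delta},\tau)$. For all $\tau$ and $\delta$, the following hold.*

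*(a) If $2q\le p-m$, then $J^*=0$.*

*(b) If $p-m<2q<p$, then $J^*=0$ whenever $\tau+\delta\le(n-mp)/\kappa$. At every latency,*

$$\frac{\kappa\tau+m-n}{\tau+1}\le J^*\le\kappa .$$

*Thus $J^*>0$ for $\tau>(n-m)/\kappa$, and $J^*\to\kappa$ as $\tau\to\infty$.*

*(c) If $2q\ge p$, then $J^*=m$.*

*Proof.* In (a), and in the first claim of (b), condition (14) holds with $e=2q$. No nonzero $\ell$-burst then has its response in the sum of two keys, so $J^*=0$ by Theorem 3.

Since $\mathbb K_{q,0}$ is open, it contains two keys with $\dim(\mathscr D_1+\mathscr D_2)=\min\{2q,p\}$. In case (c), $\mathscr V_\tau$ contains every $\tau$-burst, and Lemma 4 gives $J^*=m$.

In case (b), a $\tau$-burst belongs to $\mathscr V_\tau$ if $x(\tau)=0$ and $y(0),\dots,y(\tau-1)\in\mathscr D_1+\mathscr D_2$. These are $n+(p-2q)\tau$ linear equations in $m(\tau+1)$ unknowns. Hence $\dim\mathscr V_\tau\ge\kappa\tau+m-n$, and Lemma 4 gives the lower bound.

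For the upper bound, apply Lemma 7 with $e=p-m$, for which (14) holds for every $\ell$. It shows that $[G\ \ E]$ has full column rank over $\mathbb R(\zeta)$ whenever $E$ is a real injective matrix with at most $p-m$ columns. Consequently, for any real subspace $\mathscr E$ and all but finitely many $\zeta$,

$$\mathscr G(\zeta)\cap\mathscr E=0\quad\text{or}\quad\mathscr G(\zeta)+\mathscr E=\mathbb C^p .$$

Apply this to the subspaces $\mathscr D_i+\mathscr D_j$ of a tuple of keys. By Lemma 5, at almost every $\zeta$ with $g(\zeta)>0$, some pair satisfies $\mathscr G+\mathscr D_i+\mathscr D_j=\mathbb C^p$. For that pair,

$$\dim\big[(\mathscr G+\mathscr D_i)\cap(\mathscr G+\mathscr D_j)\big]=2(m+q)-p=m+\kappa .$$

So $g\le\kappa$ almost everywhere by (13). Hence $V_N\le\kappa$ for all $N$, and $J^*\le\kappa$. ∎

Wherever Theorem 4 asserts $J^*=0$, Corollary 1 supplies an explicit attack with squared error $O_P(\log^3T/T)$.

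**Corollary 2 (zero latency).** *Consider a generic plant with $n\ge m+p-1$ and Gaussian input. Whenever $\mathbb K_{q,0}\ne\emptyset$,*

$$J^*(\mathbb K_{q,0},0)=\begin{cases}0,&2q<p,\\ m,&2q\ge p.\end{cases}$$

*If $p<2m$, every zero-latency scheme has $J=0$. If $p\ge2m+2$, some zero-latency scheme has $J=m$.*

*Proof.* For $2q<p$, use the last claim of Lemma 7 and Theorem 3. For $2q\ge p$, use Lemma 4 with two keys that span $\mathbb R^p$. If $p<2m$, then $2q\le2(p-m)<p$. If $p\ge2m+2$, take $q=p-m-1$ and apply Lemma 6(ii). ∎

**Remark 2.** For weakly output-redundant systems, the keys designed in [1] all lie in the $m$-dimensional subspace $C\mathscr S^*$, where $\mathscr S^*$ is the infimal unobservability subspace containing $\operatorname{Im}B$. Apply Theorem 3 and Lemma 7 with $e=m$ to those keys of this kind that belong to $\mathbb K_{q,\delta}$. For a generic plant, their capacity is zero whenever $n\ge m(m+1)+(2m-p)_+\ell$. If $p\ge2m$ and $n\ge m(m+1)$, this covers every latency.

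## VII. Illustrating Example

Let $m=2$, $p=3$, $q=1$, and let the input be Gaussian. Consider the finite impulse response plant

$$G(\zeta)=\begin{bmatrix}1&\zeta\\ \zeta^2&1+\zeta^3\\ \zeta^4&\zeta^5\end{bmatrix}.$$

Both $[G\ \ e_3]$ and $[G\ \ e_2+e_3]$ have determinant one. So $\mathscr D_1=\operatorname{span}\{e_3\}$ and $\mathscr D_2=\operatorname{span}\{e_2+e_3\}$ are delay-free keys, as are all nearby lines. Each of these keys explains every transmission.

### A. No preview

The six entries of $G$ are linearly independent, so the plant is $0$-rich, and $L=\lfloor3/2\rfloor=1$. By Theorem 1, the eavesdropper recovers the input under every zero-latency scheme. By (7) and Theorem 3, $J^*(\mathbb K_{1,0},0)=0$.

### B. One step of preview

The burst $v=(-\zeta,1)^\top$ has response $Gv=e_2\in\mathscr D_1+\mathscr D_2$. On the unit circle, set

$$\Omega=I-vv^*=\begin{bmatrix}0&\zeta\\ \zeta^{-1}&0\end{bmatrix},\qquad S=\begin{bmatrix}I&\Omega\\ \Omega&I\end{bmatrix}.$$

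Then $S$ satisfies (S1)–(S3) for $\tau=1$ and has value $1$. Proposition 3 and Lemma 5 give $J^*(\mathbb K_{1,0},1)=1$.

With $s(t)=u_2(t)-u_1(t+1)$, the optimal disturbance (12) is $s(t)e_3$ under the first key and $-s(t)(e_2+e_3)$ under the second. One buffered sample raises the hidden share of the input variance from zero to one half.

## VIII. Conclusions and Future Work

For stable noise-free plants with i.i.d. input, finite-power disturbances and stably invertible keys, we have answered the three privacy questions raised in [1]. On $\ell$-rich plants the attacker does not need the key, since causality leaves at most $\lfloor p/(p-q)\rfloor$ candidates. For Gaussian input, (9) gives the largest error that can be enforced against every attacker, and (12) gives disturbances that approach it. On generic plants of order at least $m+p-1$, the condition $p>m$ does not suffice for privacy at zero latency, which requires $p\ge2m$.

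Several points remain open. The search in (5) and the choice of keys in (9) are finite-dimensional but nonconvex, and we claim no complexity bound for them. The two latency thresholds in Theorem 4(b) differ by $m(p-1)/\kappa$, independently of $n$. The analysis does not cover measurement noise, inputs of unknown spectrum, disturbances of unbounded power, or keys whose inverse is unstable.
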